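# Short Proofs for Cumulative Coherence and Sensing Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note reproves, at full strength, the two principal theorems of Schnass and Vandergheynst's *Dictionary Preconditioning for Greedy Algorithms*. The first is the lower bound on the cumulative coherence, with equality exactly for equiangular tight frames. Both the original proof and the textbook proof solve a constrained optimisation problem. We replace this step by multiplying out one square, whose $K^2$ terms also explain the hypothesis $K^2<N-1$. The second is the recovery guarantee for (Orthogonal) Matching Pursuit with a sensing dictionary, which we read off from one linear system using the triangle inequality. No outside results are needed.

## 1 Introduction

Greedy algorithms look for the components of a sparse signal by comparing inner products, so their worst case behaviour depends on how strongly the available building blocks are correlated. One therefore wants to know how small these correlations can be, and how small they have to be for an algorithm to succeed. Schnass and Vandergheynst [5] prove one theorem on each question. To state them we first fix some notation.

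Signals lie in $\mathbb{F}^d$, where $\mathbb{F}$ is $\mathbb{R}$ or $\mathbb{C}$. A star denotes the conjugate transpose, and $\langle a,b\rangle=b^\star a$. A dictionary is a $d\times N$ matrix $\mathbf{\Phi}=[\varphi_1\dots\varphi_N]$, $N\ge d$, whose columns, the atoms, have unit norm. It is a *tight frame* if $\mathbf{\Phi}\mathbf{\Phi}^\star=\frac Nd\mathbf{I}$, and it is *equiangular* if the correlations $|\langle\varphi_i,\varphi_j\rangle|$, $i\ne j$, all agree. For an integer $1\le K\le N-1$, the cumulative coherence and the Welch constant are

$$\mu_1(K)=\max_i\max_{|J|=K,\,i\notin J}\sum_{j\in J}|\langle\varphi_i,\varphi_j\rangle|,\qquad w=\sqrt{\frac{N-d}{d(N-1)}}.$$

The classical bound $\mu_1(1)\ge w$, see [10, 6], extends as follows.

**Theorem 1** ([5, Theorem 2]). *Whenever $K^2<N-1$, every dictionary satisfies*

$$\mu_1(K)\ge Kw, \tag{1}$$

*and the dictionaries attaining equality are exactly the equiangular tight frames.*

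The difficulty lies in bounding the sum of squares of a decreasing sequence by the sum of its first $K$ terms. In [5] this is done by distinguishing cases for the $K$th term, locating the solution of a constrained minimisation at a corner of the feasible region, and analysing the resulting inequality in one parameter. The simplest earlier proof we know is that of Foucart and Rauhut [3, Theorem 5.8 and Lemma 5.9]. They maximise a convex function over a polytope of monotone sequences by reducing to the vertices, listing these and comparing the values. A recent restatement of the theorem is [4, Theorem 4.28]. The scalar bound can also be derived from the formula for the dual of the "sum of the $K$ largest entries" norm [1, Chapter IV], which moves the work into that formula.

In Section 2 we show that no optimisation, convexity or duality is needed. In Section 3 we state and prove the recovery theorem for sensing dictionaries, [5, Theorem 4]. Section 4 discusses what has been gained, and the appendix contains a by-product linking the two results.

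## 2 The Lower Bound on the Cumulative Coherence

Let $\alpha_1\ge\alpha_2\ge\dots\ge\alpha_{K^2}\ge0$ and multiply out $(\alpha_1+\dots+\alpha_K)^2$. We get the $K$ squares $\alpha_1^2,\dots,\alpha_K^2$ and $K^2-K$ mixed products, each at least $\alpha_K^2$. The $K^2-K$ squares $\alpha_{K+1}^2,\dots,\alpha_{K^2}^2$ are each at most $\alpha_K^2$. Therefore

$$\alpha_1^2+\dots+\alpha_{K^2}^2\le(\alpha_1+\dots+\alpha_K)^2. \tag{2}$$

It only remains to insert (2) into the usual Frobenius norm proof of the Welch bound, cp. [6, 3].

### 2.1 Proof of Theorem 1

Put $m=\mu_1(K)/K$. Fix an atom and let $\alpha_1\ge\dots\ge\alpha_{N-1}$ be its correlations with the other atoms. By definition $\alpha_1+\dots+\alpha_K\le Km$, and in particular $\alpha_K\le m$. So (2) and the ordering give

$$\alpha_1^2+\dots+\alpha_{K^2}^2\le K^2m^2\qquad\text{and}\qquad\alpha_j^2\le m^2\quad\text{for }K^2<j\le N-1. \tag{3}$$

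Each row of the Gram matrix $\mathbf{\Phi}^\star\mathbf{\Phi}$ thus has squared norm at most $1+(N-1)m^2$. Since $\operatorname{tr}(\mathbf{\Phi}\mathbf{\Phi}^\star)=N$ and $\|\mathbf{\Phi}\mathbf{\Phi}^\star\|_F=\|\mathbf{\Phi}^\star\mathbf{\Phi}\|_F$, we obtain

$$0\le\Big\|\mathbf{\Phi}\mathbf{\Phi}^\star-\frac Nd\mathbf{I}\Big\|_F^2=\|\mathbf{\Phi}^\star\mathbf{\Phi}\|_F^2-\frac{N^2}{d}\le N(N-1)(m^2-w^2). \tag{4}$$

Hence $m\ge w$, which is (1).

If $m=w$, then (4) shows that $\mathbf{\Phi}$ is tight and that, for every atom, all inequalities in (3) are equalities. As $K^2<N-1$, this includes $\alpha_{N-1}=m$. So all $\alpha_j$ are at least $m$, while the $K$ largest add up to at most $Km$. They therefore all equal $m$, and $\mathbf{\Phi}$ is equiangular.

Conversely, in an equiangular tight frame all correlations equal $m$. Both inequalities in (4) are then equalities, and $m=w$. □

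### 2.2 The Range of $K$

The proof shows what the hypothesis on $K$ is for. The square in (2) accounts for $K^2$ correlations, and one further correlation has to be left over to force equiangularity. If $K^2\ge N-1$, we can pad the sequence with zeros, and (2) bounds the whole sum of squares by $\mu_1(K)^2$. The computation in (4) then gives $\mu_1(K)^2\ge(N-1)w^2$. So for every $1\le K\le N-1$,

$$\mu_1(K)\ge\min\{K,\sqrt{N-1}\}\,w.$$

The hypothesis of Theorem 1 cannot be dropped. Take two copies of an orthonormal basis in dimension $d\ge2$. This dictionary is not equiangular, and it has $w=1/\sqrt{N-1}$ and $\mu_1(K)=1$ for all $K$. It attains equality in (1) if $K^2=N-1$, for instance for $K=3$ and $d=5$, and it violates (1) if $K^2>N-1$.

## 3 Recovery with a Sensing Dictionary

Let $\mathbf{\Psi}=[\psi_1\dots\psi_N]$ be any $d\times N$ matrix, called the sensing dictionary. For an index set $I$ with complement $\overline I$, we write $\mathbf{\Phi}_I$ and $\mathbf{\Psi}_I$ for the submatrices with columns in $I$. The versions of Matching Pursuit (MP) and Orthogonal Matching Pursuit (OMP) proposed in [5] start from the residual $r=y$ and repeat two steps as long as $r\neq0$.

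| Step | Operation |
|---|---|
| Sensing | Select an index $i$ that maximises $\lvert\langle\psi_i,r\rangle\rvert$. |
| Reconstruction | Subtract from $r$ its orthogonal projection onto $\varphi_i$ (MP), or onto the span of all atoms selected so far (OMP). |

The guarantee involves the quantities

$$\tilde\mu_1(K)=\max_i\max_{|J|=K,\,i\notin J}\sum_{j\in J}|\langle\psi_i,\varphi_j\rangle|,\qquad\beta=\min_i|\langle\psi_i,\varphi_i\rangle|,$$

with $\tilde\mu_1(0)=0$. It also uses the operator norm $\|A\|_{1,1}$, which is the largest $\ell_1$-norm of a column of $A$.

### 3.1 Worst Case Analysis, One Atom at a Time

**Theorem 2** ([5, Theorem 4]). *Let $y=\mathbf{\Phi}_Ix$ with $|I|=K$, and put $M=\mathbf{\Phi}_I^\star\mathbf{\Psi}_I$. Every index that MP or OMP selects when sensing with $\mathbf{\Psi}$ lies in $I$, provided that*

$$M\text{ is invertible and }\ \|M^{-1}\mathbf{\Phi}_I^\star\mathbf{\Psi}_{\overline I}\|_{1,1}<1. \tag{5}$$

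*Moreover, (5) follows from*

$$\tilde\mu_1(K)+\tilde\mu_1(K-1)<\beta. \tag{6}$$

**Proof:** Condition (5) says that for each $k\notin I$ the square system $Mu=\mathbf{\Phi}_I^\star\psi_k$, that is

$$\sum_{i\in I}u_i\langle\psi_i,\varphi_j\rangle=\langle\psi_k,\varphi_j\rangle,\qquad j\in I, \tag{7}$$

has a unique solution, and that this solution satisfies $\|u\|_1<1$.

Assume (5). As long as only indices in $I$ have been selected, the residual has the form $r=\mathbf{\Phi}_Ic$. Hence (7) remains true with $r$ in place of $\varphi_j$. If $r\ne0$, then $\mathbf{\Psi}_I^\star r=M^\star c\ne0$, so

$$|\langle\psi_k,r\rangle|\le\|u\|_1\max_{i\in I}|\langle\psi_i,r\rangle|<\max_{i\in I}|\langle\psi_i,r\rangle|.$$

Thus no $k\notin I$ can be selected next.

Now assume (6). For any vector $u$, the triangle inequality gives

$$\|Mu\|_1\ge\sum_{i\in I}|u_i|\Big(|\langle\psi_i,\varphi_i\rangle|-\sum_{j\in I,\,j\ne i}|\langle\psi_i,\varphi_j\rangle|\Big)\ge\big(\beta-\tilde\mu_1(K-1)\big)\|u\|_1. \tag{8}$$

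The factor $\beta-\tilde\mu_1(K-1)$ exceeds $\tilde\mu_1(K)\ge0$, so $M$ is invertible. The solution of (7) has $\|Mu\|_1\le\tilde\mu_1(K)$, and (8) yields $\|u\|_1<1$. □

The proof in [5] follows Tropp [7]. It bounds a quotient of maxima by a change of variables, passes from the $(\infty,\infty)$-norm to the $(1,1)$-norm by duality, and then uses submultiplicativity and a Neumann series. For $\mathbf{\Psi}=\mathbf{\Phi}$, the series can be avoided by looking at the largest coefficient of the residual [3, Theorem 5.14], but the link to (5) there still goes through the change of variables and duality. Another short proof for $\mathbf{\Psi}=\mathbf{\Phi}$, under a stronger assumption on $\mu_1(1)$, is given in [9]. Working with the system (7) removes all these operator norm steps. Estimate (8) itself is the classical bound for diagonally dominant matrices, cp. [8].

## 4 Discussion & Conclusions

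For Theorem 1, the optimisation lemma that carried the earlier proofs has disappeared. Its place is taken by the term by term comparison (2), and the bound and both directions of the equality statement are read off from (3) and (4). Comparisons between a sum of squares and the sum of a few largest terms are familiar from competition problems, and (2) is elementary enough to have been noticed elsewhere. We are not aware of an earlier use of it for the cumulative coherence.

For Theorem 2 the gain is smaller, since the known proofs were already short and the ingredients used here are standard. Both assertions now come from the triangle inequality applied to the same linear system, without any normalisation of the numbers $\langle\psi_i,\varphi_i\rangle$. The proof also gives (5) a direct meaning. On the span of the support, every wrong sensing atom acts like a combination of the correct ones with total weight less than one.

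## A The Lower Bound for Sensing Dictionaries

This appendix is not needed for the proofs above. It records that (3) does not use the symmetry of the Gram matrix, so the same argument limits what a sensing dictionary can achieve. The case $K=1$ and the underlying rank–trace inequality are known, see for instance [2, Theorem 1 and Corollary 2].

**Proposition 1.** *If $K^2<N-1$, then $\tilde\mu_1(K)\ge\beta Kw$ for all $\mathbf{\Phi}$ and $\mathbf{\Psi}$. In this range, condition (6) can therefore hold only if $(2K-1)w<1$.*

**Proof:** We may assume $\beta>0$. Put $m=\tilde\mu_1(K)/(\beta K)$ and $G_{ij}=\psi_i^\star\varphi_j/\psi_i^\star\varphi_i$. The matrix $G$ has unit diagonal and rank at most $d$. In each row, the moduli of any $K$ off-diagonal entries add up to at most $Km$. So (3) applies and gives $\|G\|_F^2\le N+N(N-1)m^2$.

Let $P$ be the orthogonal projection onto a $d$-dimensional subspace of $\mathbb{F}^N$ containing the range of $G$. Then $\operatorname{tr}(PG)=\operatorname{tr}G=N$ and $\|P\|_F^2=d$, so

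$$0\le\Big\|G-\frac NdP\Big\|_F^2=\|G\|_F^2-\frac{N^2}{d}\le N(N-1)(m^2-w^2).$$

This proves $m\ge w$. Adding the bounds for $K$ and $K-1$, the latter being trivial if $K=1$, gives the second claim. □
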